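# Deterministic On-Line Scheduling: $\Theta(\text{Congestion}\times\text{Dilation})$ Rounds Without Forecasts, $\tilde O(\text{Congestion}+\text{Dilation})$ With Accurate Ones

Claude

*Autonomous unpublished manuscript*

## Abstract

Random delays allow an $n$-node network to route packets, or to run many distributed algorithms at once, in $(c+d)\operatorname{polylog} n$ rounds, where $c$ is the congestion and $d$ is the dilation. We prove that this cannot be done deterministically in the CONGEST model. For packets that follow polynomial-size label-switching tables on a polynomial-size network, every deterministic algorithm needs $\Omega(cd)$ rounds in the worst case, whatever control messages or coding it uses. This matches the trivial upper bound.

We also determine roughly how much prediction can replace randomness. Suppose that $c$ and $d$ are known and polynomial in $n$, and that each node can always forecast the time remaining until each of its future messages with relative error $\varepsilon$. If $\varepsilon$ is a small enough multiple of $\log^{-4}n$, then $(c+d)\operatorname{polylog} n$ rounds suffice deterministically, with no bound on queue size or local computation. If $\varepsilon=\log^{-1/4}n$, they do not.

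## 1 Introduction

A network usually has many things to do at once, and they compete for its edges. The standard remedy is to start each of them after a random delay. This paper asks whether the randomness is necessary.

We work in the CONGEST model. The network is a connected undirected graph on $n$ nodes with distinct $O(\log n)$-bit names. In each synchronous *round*, a node may send $b=O(\log n)$ bits to each neighbor. Local computation and storage are free. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $n$.

A *job* is a deterministic distributed algorithm with an $O(\log n)$-bit name. We call its units of time *steps*, to distinguish them from the rounds of the network. In step $t$ a node sends at most one $O(\log n)$-bit message along each incident edge. What it sends depends on its input and on the messages sent to it in earlier steps. A packet moving along a path is the simplest job. A collection of jobs has *dilation* $d$ if each job runs for at most $d$ steps. It has *congestion* $c$ if together the jobs send at most $c$ messages across any edge in either direction.

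Any collection can be run in $O(cd)$ rounds, by spending $O(c)$ rounds on each step. Leighton, Maggs, and Rao [9] proved that packets with edge-simple paths always have a schedule of length $O(c+d)$, and that random delays come within a logarithmic factor of it on-line. Ostrovsky and Rabani [10] sharpened the on-line bound for packets. Ghaffari [5] gave a randomized $\tilde O(c+d)$-round scheduler for arbitrary jobs.

Much less is known without randomness. Observation 4.2 of [9] gives a lower bound of $c(d-1)/\log c$ for deterministic strategies that ignore the future paths of the packets. Its network has size exponential in $d$, so the bound is within a factor $O(\log n)$ of $c+d$. It also says nothing about algorithms that look ahead. Haeupler, Patel, Roeyskoe, Stein, and Zuzic [8] showed that deterministic $\tilde O(c+d)$ scheduling rules exist when all paths come from a polynomial-size family known in advance. Ghaffari and Trygub [6] pose deterministic scheduling within a polylogarithmic factor of random delays as an important open problem.

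Our main result, in Section 3, is that **no deterministic scheduler for arbitrary jobs beats the trivial bound by more than a constant factor**. For all $c$ and $d\ge2$ there is a network with $O(c^2d^2)$ nodes on which every deterministic algorithm needs $\Omega(cd)$ rounds. The jobs are packets directed by label-switching tables. Each node knows the network and its own table from the start, although it does not know which entries will be used. The algorithm may exchange arbitrary functions of the tables, and it need not move the packets at all, provided that it finds their final headers.

The other two results say how much prediction removes the obstacle. Call a job *$\varepsilon$-predictable* if each node always knows the time remaining until each of its future messages, up to relative error $\varepsilon$.

- In Section 2 we give a deterministic $\tilde O(c+d)$-round scheduler for $\varepsilon$-predictable jobs, where $\varepsilon$ is a small multiple of $\log^{-4}n$. It works on any network without advance knowledge of the topology. It assumes that $n$, $c$, and $d$ are known, and that $c,d\le n^{O(1)}$.
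- In Section 4 we show that $\varepsilon=\log^{-1/4}n$ is not enough. For every constant $\varepsilon>0$, deterministic algorithms need $(c+d)^{1+\Omega(1)}$ rounds.

The scheduler applies to all jobs with a fixed communication pattern. It also routes packets along arbitrary edge-simple paths in $\tilde O(c+d)$ rounds, provided that each node knows which paths pass through it and by which edges. Thus the deterministic cost of routing drops from a product to nearly a sum once the nodes know which of their table entries are in use. For general jobs some overhead is unavoidable even off-line [5].

The proofs draw on several earlier ideas. Refining a schedule through smaller and smaller frames, with little loss at each refinement, is the method of [9]. Here the refinements are computed on-line from changing forecasts. Fixing a short seed by distributed conditional expectations comes from [2], and we localize it with the network decomposition of [12]. Regrouping the packets that a scheduler has just released is close in spirit to Observation 4.2 of [9]. To make this work against nodes that can see their own tables, we adapt the simulation argument of Raz and McKenzie [11] (see also [7], and [4] for a version that preserves rounds). The new requirement is to bound progress at each edge separately, counting only the bits sent after a moment of our choosing.

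Two questions are left open. The first is the exact power of $\log n$ at which forecasts become sufficient. The second concerns packets that carry their whole routes in a network that forbids control messages. Neither our upper bound nor our lower bounds cover that model.

## 2 An on-line algorithm

Let $0\le\varepsilon<1$. A job is *$\varepsilon$-predictable* if it meets two conditions. First, each node knows at the start how many messages it will send on each edge. Second, consider any one of these messages, and let $\tau$ be the step in which it is sent. For every $0\le t<\tau$, after executing step $t$ the sender knows an integer *forecast* $f_t$ with
$$0\le \tau-f_t\le\varepsilon(\tau-t).$$
In particular, $f_t>t$. By taking running maxima we may assume that forecasts never decrease. Nothing is assumed about the contents of the messages.

We use two published results.

**Lemma 2.1 (Bellare and Rompel [1])** *Let $k\ge4$ be even, and let $X$ be a sum of $k$-wise independent random variables in $[0,1]$, with mean $\mu$. Then for $A>0$,*
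$$\Pr[\,|X-\mu|\ge A\,]\le 8\left(\frac{k\mu+k^2}{A^2}\right)^{k/2}.$$

**Lemma 2.2 (Rozhoň and Ghaffari [12, Theorem 2.12])** *For any $k$, a deterministic CONGEST algorithm running in $\tilde O(k)$ rounds partitions the nodes into clusters and colors the clusters with $O(\log n)$ colors, so that clusters of the same color are more than $k$ apart. Each cluster is connected by a Steiner tree of radius $\tilde O(k)$, and each edge lies in $\operatorname{polylog} n$ of the trees.*

### 2.1 Scheduling predictable jobs

**Theorem 2.3** *Suppose that $c,d\le n^{O(1)}$ and that the nodes know $n$, $c$, and $d$. There is a constant $\kappa>0$, depending on the exponent, and a deterministic algorithm that runs any collection of $(\kappa/\log^4 n)$-predictable jobs with congestion $c$ and dilation $d$ in $\tilde O(c+d)$ rounds.*

**Proof:** Let $\Lambda=\Theta(\log n)$ be a power of two, and let $L=\lceil\log_\Lambda(c+d)\rceil$. For $0\le i\le L$ put
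$$F_i=\Lambda^{L+3-i},\qquad s_i=F_i/\Lambda^2,\qquad \rho_i=16\Lambda^3(1+1/\Lambda)^{2i}.$$
We take the constant in $\Lambda$ large enough that $\Lambda\ge4$, that $\Lambda$ exceeds both $L$ and the number of colors in Lemma 2.2, and that $2^\Lambda>24n^2F_0$. Then $\rho_L=O(\Lambda^3)$. We choose $\kappa$ so that $\varepsilon\le1/(4\Lambda^4)$.

A *frame* of level $i$ assigns to each job $j$ and node $v$ a possibly empty interval $R_j(v)$ of steps and an integer offset $\sigma_j(v)$, both known to $v$. The *tick* of step $t$ at $v$ is $\Lambda^2t+\sigma_j(v)$. A message of job $j$ from $v$ is *pending* if it is unsent and its current forecast lies in $R_j(v)$. Its *forecast tick* is the tick of that forecast. The following conditions will hold whenever a frame begins.

1. The ticks of the steps in $R_j(v)$ lie in $[0,F_i)$.
2. If $u$ and $v$ are adjacent, then $|\sigma_j(u)-\sigma_j(v)|\le i\Lambda$.
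3. If $R_j(v)$ is nonempty, then $v$ has executed exactly the steps that precede it. If $t\in R_j(v)$, $t>1$, and $u$ is adjacent to $v$, then either $t-1\in R_j(u)$, or $u$ has executed step $t-1$ and its messages have been delivered.
4. On each directed edge, any $s_i$ consecutive ticks contain the forecast ticks of at most $\rho_is_i$ pending messages.

The frame of level 0 has $R_j(v)=\{1,\dots,d\}$ and $\sigma_j(v)=0$. It satisfies the conditions because $\Lambda^2d<F_0$ and $c\le s_0$.

A frame of level $L$ is executed one tick at a time. Since $L\Lambda<\Lambda^2$, condition 2 puts step $t-1$ at a node in an earlier tick than step $t$ at any neighbor. Every message sent in the frame is pending when the frame begins. By condition 4, at most $\rho_LF_L$ messages cross each directed edge, so $O(\rho_LF_L)$ rounds per tick suffice. The frame takes $\operatorname{polylog} n$ rounds.

A frame of level $i<L$ is refined by delaying the jobs. In preparation, we apply Lemma 2.2 once for each level, with $k=2s_i$. A node is then within distance $s_i$ of at most one cluster of each color. One breadth-first search per color tells each node its distance to these clusters and attaches it to their trees.

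Each cluster $C$ will choose a function $h_C$ from job names to $\{0,\dots,s_i-1\}$. The function comes from the usual $\Lambda$-wise independent family of truncated polynomials over a field of characteristic two, so it has a seed of $O(\log^2n)$ bits. The *delay* of job $j$ at $v$ is
$$D_j(v)=\sum_C\max\{0,\;h_C(j)-\operatorname{dist}(v,C)\}.$$
Each color contributes less than $s_i$, and its contributions at adjacent nodes differ by at most 1. Hence $0\le D_j(v)<F_{i+1}$, and $|D_j(u)-D_j(v)|\le\Lambda$ for adjacent $u$ and $v$. A *delayed tick* is a tick plus the corresponding delay.

Let $w=(1+1/\Lambda)s_{i+1}$. Consider a pending message with forecast $f$ and true step $\tau$, and let $t$ be the last step executed by its sender. Then $\tau-f\le2\varepsilon(f-t)$. Both $t+1$ and $f$ lie in $R_j(v)$, so $\Lambda^2(f-t)\le2F_i$. Therefore
$$\Lambda^2(\tau-f)\le4\varepsilon F_i\le s_{i+1}/\Lambda. \tag{1}$$

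**Lemma 2.4** *In $\tilde O(s_i)$ rounds the clusters can deterministically choose their seeds so that, on each directed edge, any $w$ consecutive ticks contain the delayed forecast ticks of at most $\rho_{i+1}s_{i+1}$ pending messages.*

**Proof:** First let the seeds be uniform and independent. Fix an edge leaving $v$ and an interval $J$ of $w$ ticks. Let $X$ count the pending messages on the edge whose delayed forecast ticks lie in $J$.

Write $D_j(v)=h_C(j)+D'_j$, where $C$ is the cluster containing $v$. The first term is uniform on $s_i$ values. The second is independent of it and has the same distribution for every $j$. Hence
$$\mathbb E X=\sum_\delta\Pr[D'_j=\delta]\sum_{y\in J}\frac{\#\{\text{pending messages with forecast tick in }(y-\delta-s_i,\,y-\delta]\}}{s_i}\le\rho_iw,$$
by condition 4.

The messages of one job on this edge have distinct true steps. By (1), each job therefore contributes at most $2w$ to $X$. The contributions of different jobs are $\Lambda$-wise independent. We apply Lemma 2.1 to $X/(2w)$, with $\mu\le\rho_i/2$ and $A=\rho_i/(2\Lambda)$. This gives
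$$\Pr[X>(1+1/\Lambda)\rho_iw]\le8(4\Lambda^3/\rho_i)^{\Lambda/2}\le8\cdot2^{-\Lambda}.$$
The threshold $(1+1/\Lambda)\rho_iw$ equals $\rho_{i+1}s_{i+1}$. There are at most $3n^2F_0$ relevant pairs of an edge and an interval, so the expected number of violations is less than 1.

We now fix the seeds one bit at a time. Let $\Phi_v$ be the expected number of violations on the edges leaving $v$, given the bits fixed so far. Node $v$ can compute $\Phi_v$. It depends on at most $\Lambda$ seeds, so it is a dyadic rational with $\operatorname{polylog} n$ bits.

We treat the colors in turn, and the clusters of one color in parallel. To fix a bit, a cluster sums $\Phi_v$ over the nodes within distance $s_i$, for both values of the bit. It then broadcasts a value that gives the smaller sum. Clusters of one color have disjoint neighborhoods, so $\sum_v\Phi_v$ never increases. At the end this sum is an integer less than 1. Each bit takes $\tilde O(s_i)$ rounds, and $\operatorname{polylog} n$ bits are fixed in sequence. $\square$

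Having chosen the seeds, we cut the frame into $\Lambda+1$ frames of level $i+1$, and execute them recursively in order. For $0\le k\le\Lambda$, subframe $k$ consists of the steps of $R_j(v)$ whose delayed ticks lie in $[kF_{i+1},(k+1)F_{i+1})$. Its offsets are $\sigma_j(v)+D_j(v)-kF_{i+1}$.

Conditions 1 and 2 are immediate. Since $(i+1)\Lambda<\Lambda^2$, step $t-1$ at a node has a smaller delayed tick than step $t$ at a neighbor. It cannot fall in a later subframe, and condition 3 follows.

For condition 4, take a message that is pending when a subframe begins, with forecast $f'$. Let $f$ be its forecast when the parent frame began. Then $\min R_j(v)\le f\le f'$, so the message was also pending at that time. Since $f'\le\tau$, inequality (1) shows that its delayed forecast tick has since increased by at most $s_{i+1}/\Lambda$. Messages now forecast within $s_{i+1}$ consecutive ticks were therefore forecast within $w$ consecutive ticks. Lemma 2.4 bounds their number by $\rho_{i+1}s_{i+1}$.

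It remains to add up the time. There are $(\Lambda+1)^i\le e\Lambda^i$ frames of level $i$. Each costs $\tilde O(s_i)=\tilde O(s_0/\Lambda^i)$ rounds, apart from its subframes. All of these durations can be fixed in advance, so the nodes stay synchronized. Including the decompositions, the total is $\tilde O(s_0)=\tilde O(c+d)$. $\square$

### 2.2 Routing along known paths

A node that knows which paths pass through it still cannot forecast when the packets will arrive, because it does not know its positions on the paths. We find the positions by list contraction, as in [3], using Theorem 2.3 for the communication.

**Corollary 2.5** *Consider packets with edge-simple paths of congestion $c$ and dilation $d$, with $n$, $c$, and $d$ as in Theorem 2.3. Suppose that each node knows, for each visit of a path, the name of the packet and the edges by which it enters and leaves. Then the packets can be routed along their paths deterministically in $\tilde O(c+d)$ rounds.*

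**Proof:** A *hop* is an edge of a particular path, and it is handled by the node at its tail. We maintain a partition of each path into segments. Each hop knows its index in its segment, and the name of the segment, which is the name of the segment's first hop. Initially every hop is a segment.

In a *forward sweep*, a hop with index $k$ sends a message to the next hop in step $k$. In a *backward sweep*, it sends to the previous hop in step $d+1-k$. A sweep of all the paths is a collection of 0-predictable jobs with congestion $c$ and dilation $d$, so it takes $\tilde O(c+d)$ rounds. In $O(1)$ sweeps, neighboring segments can exchange $O(\log n)$ bits and pass them to all of their hops.

For each bit position of the names and each $\beta\in\{0,1\}$ in turn, match every unmatched segment that has bit $\beta$ with its successor, if the successor is unmatched and has bit $1-\beta$. The result is a maximal matching. Merge the matched pairs and update the names and indices. A path with $k\ge2$ segments loses at least $(k-1)/3\ge k/6$ of them. After $O(\log n)$ repetitions each path is one segment, and a final forward sweep carries the packets. $\square$

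## 3 An $\Omega(cd)$-round lower bound

Suppose that a packet's next edge could be chosen at the moment the packet is ready to move. An adversary would collect $c$ packets released in the same round and send them all across one edge. On average they would wait about $c/2$ rounds there, after which they could be regrouped.

The difficulty is that the routes are fixed at the start by tables that the nodes can see. A node has $cd$ rounds in which to talk about its table, and only $c$ of its entries will matter. We first show that an adversary can nevertheless postpone its choices.

### 3.1 A preliminary result

Consider a network on $n$ nodes, with $n$ sufficiently large. Certain nodes of degree at most 2 are called *relays*. The remaining nodes form the *core*, which we treat as a single party. This only strengthens the algorithm. Let $q,T,b\le n$, let $\lambda=n^4$ and $m=n^{30}$, and let $Z$ be a set with $2\le|Z|\le n^{10}$. The inputs of a relay $e$ and of the core are tables
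$$x_e:[q]\times[\lambda]\to[m],\qquad y:\{\text{relays}\}\times[q]\times[m]\to Z.$$
We call the elements of $[q]$ *lanes* and the elements of $[\lambda]$ *labels*. The *value* of lane $\sigma$ of relay $e$ under label $\ell$ is
$$y\bigl(e,\sigma,x_e(\sigma,\ell)\bigr).$$

Fix a deterministic algorithm that runs for $T$ rounds, after which the core outputs a string of a fixed length at most $n^2$. We may assume that the algorithm is defined on all inputs, and that it sends exactly $b$ bits in each direction on each edge in each round.

We will simulate the algorithm without fixing its input. The adversary has two kinds of moves, which it may make before the first round (in "round 0"), during any round, or after the last.

- It may *open* any set of relays not opened before. The simulation returns one label for the whole set, and all lanes of these relays become open.
- It may *close* an open lane, declaring any element of $Z$ to be the value of that lane under the relay's label.

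The simulation sometimes *demands* that a lane be closed. The adversary must then close it, but it chooses the value, and it may open other relays first.

**Lemma 3.1** *Let $\gamma=6b/\log n$. There is a simulation with the following properties.*

*(a) If a relay is opened in round $t$, then none of its lanes is demanded in round $t$, and at most $\gamma s$ are demanded in rounds $t+1,\dots,t+s$.*

*(b) After round $T$ the simulation announces an output. Whatever further moves the adversary makes, there is an input on which the algorithm produces this output and every closed lane has its declared value.*

*In round 0 the label returned is always 1.*

**Proof:** We maintain a nonempty set $Y$ of core inputs and a nonempty set $X_e$ of inputs for each relay. All inputs in the product of these sets produce the same messages so far on the edges incident to relays. They also give every closed lane its declared value. The *deficiency* of a set is the logarithm of the reciprocal of its density in the space containing it.

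Suppose that relay $e$ has been opened with label $\ell$, and let $I$ be its set of open lanes. Put
$$P=\{(x(\sigma,\ell))_{\sigma\in I}:x\in X_e\}\subseteq[m]^I.$$
A *$\sigma$-line* is a set of $m$ points that differ only in coordinate $\sigma$. Let $P^{-\sigma}$ be the projection of $P$ that forgets coordinate $\sigma$. We call $\sigma$ *weak* if $|P|<(m/n)|P^{-\sigma}|$. We call $P$ *thick* if every line that meets it does so in at least $\theta=m/(4n^2)$ points. The set $P$ of every opened relay will be kept thick.

We use the following pruning step from [11]. Suppose that $P$ has no weak lane, and that $P'\subseteq P$ has at least $|P|/2$ points. Repeatedly delete from $P'$ the points of any line that meets it in fewer than $\theta$ points. Each line is emptied at most once, so the number of points deleted is at most
$$\sum_{\sigma\in I}\theta|P^{-\sigma}|\le q\theta n|P|/m\le|P|/4.$$
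Thus $P'$ has a thick subset with at least $|P|/4$ points.

*Simulating a round.* Given the earlier rounds, the messages of each party are a function of its own input. Before the adversary moves, we fix the messages of the core to their most common value over $Y$, and restrict $Y$ accordingly. We do the same for every unopened relay.

Next we treat the relays opened in earlier rounds, one outgoing bit at a time. Before each bit, we demand the closing of weak lanes of that relay until none remains. The bit then splits $X_e$ into two parts, and one of them projects onto at least half of $P$. We keep that part, and restrict it further so that its projection is the thick set given by pruning.

After round $T$ we fix the output to its most common value over $Y$.

*Opening.* The set $X_e$ of an unopened relay has deficiency at most $2bT\le2n^2$. Its density is at most the product of the densities of its projections onto the $\lambda$ disjoint blocks $[q]\times\{\ell\}$. So at most $2n^2$ of these projections have density below $1/2$. Since $\lambda>2n^3$, some label has density at least $1/2$ for all the relays being opened. We return the least such label. The full cube $[m]^q$ has no weak lane, so pruning gives each of these relays a thick set $P$ of deficiency at most 2.

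*Closing.* To close lane $\sigma$ of relay $e$ with value $z$, we find a set $U\subseteq[m]$ that *hits* every $\sigma$-line meeting $P$. This means that the line contains a point of $P$ whose $\sigma$-coordinate is in $U$. We restrict $X_e$ to the tables with $x(\sigma,\ell)\in U$, and restrict $Y$ to the tables with $y(e,\sigma,v)=z$ for all $v\in U$. The lane now has value $z$. The new projection is all of $P^{-\sigma}$, which is thick because $P$ is.

We build $U$ one element at a time, restricting $Y$ as we go. Assume inductively that $Y$ has deficiency at most $n^6$. Call $v\in[m]$ *bad* if less than a $1/(2|Z|)$ fraction of $Y$ has $y(e,\sigma,v)=z$. By Pinsker's inequality, the entropy of a bad entry is at least $1/(2|Z|^2)$ below $\log|Z|$. By subadditivity of entropy, there are at most $2|Z|^2n^6\le\theta/2$ bad elements.

Each line still to be hit therefore contains at least $\theta/2$ points of $P$ whose $\sigma$-coordinates are not bad. By averaging, some $v$ that is not bad hits at least a fraction $\theta/(2m)=1/(8n^2)$ of these lines. We add it to $U$, which raises the deficiency of $Y$ by at most $\log(2|Z|)$. There are at most $m^q$ lines, so $O(n^3\log n)$ elements suffice.

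At most $n^2$ lanes are ever closed, and the messages and output of the core amount to at most $3n^3$ bits. Hence the deficiency of $Y$ is always $O(n^5\log^2n)\le n^6$, as assumed. This proves (b).

For (a), consider the deficiency $|I|\log m-\log|P|$ of $P$. It is never negative, and it is at most 2 when the relay is opened. Each outgoing bit raises it by at most 2. Closing a lane never raises it, and closing a weak lane lowers it by more than $\log n$. The relay's messages in round $t$ were fixed before it was opened, so there are no demands in that round. In the next $s$ rounds it sends at most $2bs$ bits, and so there are at most $(2+4bs)/\log n\le\gamma s$ demands. $\square$

### 3.2 The main result

In *label switching*, a packet carries a header of $O(\log n)$ bits in addition to its name. Each node has a table that maps an incoming edge and header to an outgoing edge and a new header. The tables and the initial headers determine the paths. The random-delay algorithm of [9] needs no knowledge of the paths, so it routes such packets in $\tilde O(c+d)$ rounds.

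**Theorem 3.2** *For all $c\ge1$ and $d\ge2$ there is a network with $n=O(c^2d^2)$ nodes, and a family of label-switching problems on it, with tables of size $n^{O(1)}$ and simple paths of congestion at most $c$ and dilation at most $d$, such that every deterministic algorithm with bandwidth $b=O(\log n)$ needs $\Omega(cd)$ rounds on some problem of the family. This holds even if the only requirement is that the destination learn the final header of each packet.*

**Proof:** We may assume that $cd$ is large. Let $h=\lfloor d/2\rfloor$ and $N=2c^2d$. The core consists of hubs $H_0,\dots,H_h$. For $1\le i\le h$, *layer* $i$ consists of $N$ relays, each adjacent to $H_{i-1}$ and $H_i$. We take $q=c$ and $Z=[N]\times[c]\times[\lambda]$.

There are $N$ packets, all traveling from $H_0$ to $H_h$. Each starts with a specified relay of layer 1 and a header $(\sigma,\ell)$. A relay $e$ replaces the header $(\sigma,\ell)$ by $(\sigma,x_e(\sigma,\ell))$ and passes the packet to the next hub. When $H_i$ receives a header $(\sigma,v)$ from $e$, it looks up $y(e,\sigma,v)=(e',\sigma',\ell')$. If $i<h$, it sends the packet to relay number $e'$ of layer $i+1$ with header $(\sigma',\ell')$. If $i=h$, this triple is the final header. The family consists of all inputs for which the congestion is at most $c$.

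Suppose that an algorithm solves every problem of the family in $T$ rounds. We may assume $T\le cd$. We play the adversary in Lemma 3.1.

To *place* a packet in layer $i$, we look for a relay of that layer that was opened in the current round and has an unused lane. If there is none, we open a new relay. We then give the packet an unused lane of that relay, which is still open by (a). Every opened relay receives a packet, so the layer never runs out of relays.

In round 0 we place all the packets in layer 1. This determines their first relays and headers, independently of the algorithm, and we regard these as fixed. When the simulation demands a lane that holds a packet in a layer $i<h$, we place the packet in layer $i+1$. The value that we declare is its new relay, lane, and label. All other demands are met with arbitrary values.

After round $T$ we close the remaining lanes that hold packets by the same rule, until every packet has passed layer $h$. In the input given by (b), each packet follows the relays in which it was placed. No relay has more than $c$ packets, so this input belongs to the family.

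We claim that every packet's lane in layer $h$ was closed by round $T$. Otherwise it is closed after the output has been announced, and we can complete the game with either of two values for it. This gives two problems of the family with the same output and different correct answers.

Let $t_i(p)\le T$ be the round in which the lane of packet $p$ in layer $i$ is closed, and let $t_0(p)=0$. The relay containing that lane was opened in round $t_{i-1}(p)$. Call a relay *full* if it receives $c$ packets. By (a), its $k$th lane to be closed is closed at least $k/\gamma$ rounds after it was opened. Hence the average of $t_i(p)-t_{i-1}(p)$ over the packets of a full relay is at least $c/(2\gamma)$.

Relays are opened only in rounds $0,\dots,T-1$, and each round leaves at most one relay per layer that is not full. In each layer these relays hold at most $cT\le N/2$ packets. Therefore
$$NT\ \ge\ \sum_p\sum_{i=1}^h\bigl(t_i(p)-t_{i-1}(p)\bigr)\ \ge\ h\cdot\frac N2\cdot\frac c{2\gamma}.$$
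Since $\gamma=O(1)$, we obtain $T\ge hc/(4\gamma)=\Omega(cd)$. $\square$

Each packet is a job. The theorem therefore applies to every deterministic scheduler for general jobs, including schedulers in which the nodes inspect the code and local inputs of the jobs.

## 4 A counterexample for coarse forecasts

The jobs of Section 3 give no useful warning of their messages. We now show that even a small relative error in the forecasts can be exploited.

The idea is to let each job adjust the time of a message at many scales, always aiming at a target round. If the scheduler runs the job at a steady speed, then the adjustments work, and many jobs meet on one edge. If it varies the speed at most scales, then the job runs slowly on average.

**Theorem 4.1** *Let $b=O(\log n)$. For every $0<\varepsilon<1$ there is an integer $B=\Theta(1/\varepsilon)$ such that the following holds for all $L$ larger than a constant. Let $M=B^L$. There is a star with $n=M^{\Theta(1)}$ nodes, and a collection of $M$ jobs on it that on every input are $\varepsilon$-predictable with $d=2M$ and $c\le(L+1)M$, such that every deterministic algorithm computing their outputs needs at least*
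$$M\exp\!\left(\frac{L}{1536B^3}\right)$$
*rounds on some input.*

For constant $\varepsilon$ the bound is $(c+d)^{1+\Omega(1)}$. For $\varepsilon=\log^{-1/4}n$ it exceeds $c+d$ by a factor $\exp(\Omega(\log^{1/4}n/\log\log n))$, which is larger than every power of $\log n$.

**Proof:** Put
$$B_0=48\lceil1/\varepsilon\rceil,\quad B=24B_0,\quad R=e^{L/(1536B^3)},\quad T=\lfloor RM\rfloor,\quad w=\lceil2T/M\rceil.$$
We show that $T$ rounds do not suffice. Divide the rounds into consecutive *epochs* of $w$ rounds each.

Each job has $M$ *stages* of two steps each. After stage $r$, the center of the star holds a state
$$z_r=(t_r,\ell_r,\ell'_r)\in Z=\mathbb Z_{T+1}\times\mathbb Z_\lambda\times\mathbb Z_\lambda.$$
We call $t_r\in\{0,\dots,T\}$ the *stamp* of stage $r$, and we identify the other two components with labels. The initial state is $z_0=(0,1,1)$, and the output is $z_M$.

We arrange the stages as the leaves of a complete $B$-ary tree. A *block* of level $i$ has $B^i$ consecutive stages, and its children are numbered $0,\dots,B-1$. The *duration* of a block consisting of stages $a+1,\dots,a'$ is $t_{a'}-t_a$.

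A *rule* chooses a child of a block, given a *target* $\tau\in[T]$. There are two kinds.

- A *fixed rule* names a child.
- A *steering rule* names a group $\{24g,\dots,24g+23\}$ of children with $24g\ge B_0$, and an offset $o\in\{-1,0,1\}$. If the block begins after stage $a$ and its child 0 has duration $\delta$, the rule chooses child $\lfloor(\tau-t_a)/\delta\rfloor+o$. If $\delta\le0$ or this child is outside the group, it chooses the first child of the group.

A *plan* $\pi$ consists of one rule for each of the levels $L,\dots,1$. Applying the rules from the root down, a plan and a target *select* one stage of each job. There are at most $(2B)^L\le M^2$ plans.

*The network and the jobs.* The center of the star is the core, and the leaves are relays with $q=M$ lanes. There is a *timer* relay for each pair of a job and a stage. There is also a *test* relay $(\pi,\tau)$ for each plan and target. Thus $M^2\le n=O(M^4)$, and the size conditions of Section 3.1 hold.

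In the first step of stage $r$ of job $j$, the center sends the label $\ell_{r-1}$ to the timer $(j,r)$. It sends the label $\ell'_{r-1}$ to every test relay that selects stage $r$. In the second step, a relay $e$ that received a label $\ell$ replies with $x_e(j,\ell)$, and the center looks up the value of lane $j$.

The *relevant* relays of the stage are the timer, together with those queried test relays whose targets lie in the same epoch as round $t_{r-1}+1$. The state $z_r$ is the sum of their values. Finally, whenever a steering rule of a test relay is applied to a block, the center sends the result to that relay in the first step of child 1 of the block.

A job sends at most $L+1$ messages on each directed edge, in different steps, and their number is known in advance. The times of the timer messages are fixed. To forecast a message on the edge of a test relay, its sender assumes that every steering rule whose result it does not yet know will choose the first child of its group. This never overestimates the time.

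Suppose that the highest such rule applies to a block that begins after stage $a$ and has children of $u$ stages each. The error is at most $23u(1+1/B+\cdots)\le24u$ stages, or $48u$ steps. The sender has executed at most $2(a+u)+1$ steps. Every message whose time is uncertain is sent in step $2(a+B_0u)+1$ or later. So the relative error is at most $24/(B_0-1)\le\varepsilon$, and the jobs are $\varepsilon$-predictable.

*The adversary.* Suppose that an algorithm computes the outputs in $T$ rounds, and apply Lemma 3.1. In round 0 we open the timers of stage 1. As our first move in the round just before each epoch, we open together all test relays whose targets lie in that epoch. We call their label the label of the epoch.

Each job has a current stage, initially stage 1. Suppose that a lane is demanded in round $t$. If it is lane $j$ of a relevant relay for the current stage $r$ of job $j$, and it is the last such lane still open, then we *finish* the stage. That is, we open the timer $(j,r+1)$, if there is one, and choose the value so that
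$$z_r=(t,\ \text{the label of that timer},\ \text{the label of the epoch of round }t+1).$$
A label that does not exist is taken to be 1. All other demands are met with the value 0.

Every relevant relay is queried with the label under which it was opened. By induction on $r$, these are the true states on any input that gives the closed lanes their declared values.

Every job must finish all its stages by round $T$. Otherwise we could finish its remaining stages after the output is announced, with stamp $T$, and give $z_M$ either of two values. Also, a stage cannot finish in the round in which its timer was opened. Hence the stamps of each job satisfy
$$0=t_0<t_1<\dots<t_M\le T.$$

Say that a job *hits* the test relay $(\pi,\tau)$ if the selected stage $r$ has $t_r=\tau$, and round $t_{r-1}+1$ lies in the same epoch as $\tau$. The relay is then relevant for that stage. So the job's lane was demanded by round $\tau$, within $w$ rounds of the opening of the relay. By Lemma 3.1(a),
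$$\text{at most $\gamma w$ jobs hit any one test relay.} \tag{2}$$

Choose a plan at random as follows. Independently at each level, take a uniform fixed rule with probability $1/2$, and a uniform steering rule otherwise. Each fixed rule has probability $1/(2B)$. There are at most $B/8$ steering rules, so each has probability at least $4/B$.

**Lemma 4.2** *For every job, $\ \sum_{\tau=1}^T\Pr_\pi[\text{the job hits }(\pi,\tau)]\ge2^L/4$.*

**Proof:** Let $\eta=1/(4B)$. Call a block *steady* if the duration of each child is between $1-\eta$ and $1+\eta$ times the mean duration of its children. Call a level *good* for stage $r$ if the block of that level containing $r$ is steady and $r$ lies in a child numbered at least $B_0$.

The *pace* of a block is its duration divided by its number of stages. The root has pace at most $R$, and every stage has pace at least 1. Let $\alpha_0,\dots,\alpha_{B-1}$ be the ratios of the paces of the children of a block to the pace of the block. Their mean is 1. In passing to a random child, the natural logarithm of the pace therefore drops on average by
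$$\frac1B\sum_k(\alpha_k-1-\ln\alpha_k).$$
Every term is nonnegative. If the block is not steady, then some term is at least $\eta^2/4$, and the drop is at least $1/(64B^3)$.

For a uniformly random stage, the expected total drop from the root is at most $\ln R$. So the expected number of levels that are not good is at most
$$64B^3\ln R+LB_0/B=L/12.$$
By Markov's inequality, at least $3M/4$ stages have at least $2L/3$ good levels. At most $T/w\le M/2$ stages $r$ have $t_{r-1}+1$ and $t_r$ in different epochs. This leaves at least $M/4$ stages that have $2L/3$ good levels and lie within one epoch.

Take such a stage $r$, and let $\tau=t_r$. Suppose that $r$ lies in child $k$ of a steady block that begins after stage $a$, and that child 0 has duration $\delta$. Then
$$k-1<k\,\frac{1-\eta}{1+\eta}\le\frac{\tau-t_a}{\delta}\le(k+1)\frac{1+\eta}{1-\eta}<k+2.$$
So at a good level, some steering rule chooses the child containing $r$. At every level, some fixed rule does. The probability that $(\pi,\tau)$ selects $r$ is therefore at least
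$$(4/B)^{2L/3}\,(2B)^{-L/3}=2^L/M,$$
and in that event the job hits $(\pi,\tau)$. Different stages give different targets. Summing over the $M/4$ stages proves the lemma. $\square$

We sum Lemma 4.2 over the $M$ jobs and compare the result with (2). Since $w\le3R$, this gives
$$M2^L/4\ \le\ T\gamma w\ \le\ 3\gamma R^2M.$$
But $R^2<2^{L/2}$ and $\gamma=O(1)$, so the inequality fails once $L$ exceeds a constant. $\square$
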